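\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\eps}{\varepsilon}

\title{Almost Linear Pareto Optimization of Submodular Functions\\ Is Possible for Three Cost Functions but Not for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding window selection removes the population size from the runtime of Pareto optimization when there is one integer cost function and one budget. We determine how many cost functions can be handled in almost linear time when costs are arbitrary and the whole Pareto front is to be approximated. Given a monotone submodular function on $n$ elements and $d$ non-negative linear cost functions, the task is to find a feasible constant-factor approximation for every budget vector. For $d\le3$ and every constant $\delta>0$, we give a deterministic algorithm based on nested windows that achieves the ratio $1/(2d+1)-\delta$ with $n^{1+o(1)}$ fitness evaluations, regardless of the range of the costs. For $d\ge4$, every constant ratio $\alpha$ requires a population of size $\Omega(n^{1+\alpha})$, and for $d=4$ this exponent is tight up to $O(\alpha^2)$ as $\alpha\to0$. Moreover, for $d\ge4$, every black-box algorithm that succeeds with probability $2/3$ on each budget vector needs $n^{1+\Omega(\alpha^6)}$ evaluations, even if it never writes down a population. The lower bounds use integer costs of $O(n)$ bits.
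\end{abstract}

\section{Introduction}

Pareto optimization treats the constraints of a problem as additional objectives and maintains a population of trade-offs. For monotone submodular functions, evolutionary algorithms of this kind, such as GSEMO, match the guarantees of greedy algorithms~\cite{FN15,QSYT17}. A further attraction is that one population contains solutions for many budgets. This is useful when the budget changes~\cite{RNNF22}, when several tasks share an objective~\cite{WN26}, and when the budget is chosen only after the trade-offs have been inspected~\cite{VT26}.

The drawback is the size of the population, which can be exponential if the objectives take exponentially many values. Neumann and Witt~\cite{NW23} address this by selecting parents from a window that slides along the cost axis. For one integer cost function, they obtain runtime bounds in which the population size no longer appears, although the numerical value of the budget does. Sliding windows have since been applied to chance constraints, with two objectives~\cite{YNN24} and with three~\cite{NW24}. For a cardinality constraint, the biased selection of Crawford~\cite{Cra21} comes arbitrarily close to the ratio $1-1/e$ in expectation, for all bounds up to $r$, within $O(n\log r)$ evaluations.

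These results suggest a general question. Is a large number of trade-offs an obstacle only for particular selection rules, or can it be an obstacle for every algorithm?

For $d$ linear cost functions with costs in $\{1,\dots,W\}$, there is a direct approach. One keeps all singletons and runs a fast algorithm~\cite{BV14,YXC18} for each of the $O(\log(nW))^d$ relevant budget vectors whose entries are powers of two. This gives a constant factor for constant $d$, because a feasible set splits into $O(d)$ parts that are singletons or fit into half the budget. Like the approximate Pareto sets of Papadimitriou and Yannakakis~\cite{PY00}, this approach pays for the encoding length of the costs once per cost function. It is no longer almost linear when the costs have $n^{\Omega(1)}$ bits. We are not aware of an almost linear bound for $d\ge2$ that is independent of the costs, or of a lower bound that rules one out.

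\subsection{Our contribution}

We answer the question for constant-factor approximations of a monotone submodular function under a constant number $d$ of linear cost functions. The answer changes between $d=3$ and $d=4$, that is, between four and five objectives.

For $d\le3$, we compute a population that contains a feasible $(1/(2d+1)-\delta)$-approximation for every budget vector. This takes
\[
n\cdot 2^{O(\sqrt{\log n\log\log n})}=n^{1+o(1)}
\]
evaluations for arbitrary non-negative real costs (Theorem~\ref{thm:three}). The ratio is the one that the streaming algorithm of Yu, Xu and Cui~\cite{YXC18} achieves for a \emph{single} budget vector. Our algorithm is deterministic. It shares with sliding window GSEMO the use of one-element extensions and of a window that determines the parent. Its windows are nested boxes in the space of budget vectors, and they are placed according to the function values seen so far.

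For $d\ge4$, no constant ratio is attainable in almost linear time. An $\alpha$-approximate population may need $\Omega(n^{1+\alpha})$ members, even if budgets can be exceeded by a constant factor (Theorem~\ref{thm:size}). For $d=4$ and $\alpha<1/9$, we complement this with an algorithm that uses $n^{1+\alpha/(1-9\alpha)+o(1)}$ evaluations. Representing the front implicitly does not restore almost linear time: with exact budgets, every black-box algorithm with success probability $2/3$ per budget vector needs $n^{1+\Omega(\alpha^6)}$ evaluations (Theorem~\ref{thm:blackbox}). For fixed $\alpha$, both lower bounds grow as $n^{\Omega(d)}$. They use costs of $O(n)$ bits, and the direct approach above shows that long costs are necessary. For comparison, the polynomial lower bounds of Chen and Peng~\cite{CP22} for dynamic submodular maximization apply to ratios above $1/2$, whereas ours apply to every constant ratio.

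Several ingredients have predecessors. The threshold rule comes from~\cite{BV14,YXC18}. The difference between three and four dimensions is familiar from dominance range searching, where shallow cuttings of linear size exist in three dimensions~\cite{Afs08}. Those cuttings approximate the \emph{number} of dominated points. We have to approximate a constrained optimum of an unknown submodular function, and the main difficulty is to do so without scanning the same elements polynomially often. Our separate treatment of elements that cross a box in only one coordinate is inspired by algorithms for Klee's measure problem~\cite{OY91,Cha13}. The lower bounds combine point--box configurations in the style of Chazelle~\cite{Cha90} with polynomial designs~\cite{NiW94} and a variant of the matroids of Balcan and Harvey~\cite{BH18}. We prove the properties that we need of all these constructions.

Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:alg} describes the algorithm. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}, and close with open problems.

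\section{Preliminaries}
\label{sec:prelim}

We identify search points in $\{0,1\}^n$ with subsets of a ground set $V$. For $f\colon 2^V\to\R_{\ge0}$, let $f(D\mid S)=f(D\cup S)-f(S)$. We omit braces around single elements.

\begin{definition}
The function $f$ is monotone if $f(S)\le f(T)$ for all $S\subseteq T$. It is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$.
\end{definition}

Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$. Hence $f$ is subadditive, $f(D\mid S)$ is non-increasing in $S$, and
\begin{equation}
\label{eq:sub}
f(O)\le f(T)+\sum_{e\in O}f(e\mid T)\qquad\text{for all }O,T\subseteq V.
\end{equation}

Every element has a known cost vector $c(e)\in\R_{\ge0}^d$, and $c(S)=\sum_{e\in S}c(e)$. Vectors are compared component-wise. A set $S$ is \emph{feasible} for a budget vector $B\in\R^d_{\ge0}$ if $c(S)\le B$. We write $\OPT(B)$ for the largest value of a feasible set.

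\begin{definition}
A population $P\subseteq2^V$ is $\alpha$-approximate if, for every $B\in\R^d_{\ge0}$, it contains a set $S$ with $c(S)\le B$ and $f(S)\ge\alpha\OPT(B)$.
\end{definition}

Equivalently, every Pareto optimal solution is matched by a member of $P$ that has no larger costs and at least an $\alpha$-fraction of its value. Removing dominated members, as GSEMO does, preserves this property. Our strongest lower bound concerns a more liberal task.

\begin{definition}
\label{def:bb}
An $\alpha$-approximate all-budget algorithm is a randomized algorithm that first evaluates $f$ on at most $t_{\max}$ adaptively chosen sets. It is then given a budget vector $B$ and outputs a set without further evaluations. For every $f$ and $B$, with probability at least $2/3$, this set must be feasible and have value at least $\alpha\OPT(B)$. Computation and memory are unrestricted.
\end{definition}

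An algorithm that computes an $\alpha$-approximate population and evaluates its members is an all-budget algorithm. As usual, runtime is the number of evaluations of $f$. The number $d$ and all approximation parameters are constants, and $\log$ is the binary logarithm.

\section{Nested Window Pareto Optimization}
\label{sec:alg}

We describe Nested Window Pareto Optimization (NW-PO) for $d\le3$. If $d<3$, we append zero coordinates to all costs and budgets. Fix $\delta\in(0,1)$. The algorithm (see Algorithm~\ref{alg:main}) makes one run for each target value $v$ that is an integer power of $1+\delta$. The run uses the elements in
\[
E_v=\{e\in V\mid \delta v/n<f(e)<v\},
\]
and it is skipped if this set is empty.

\paragraph{Items.}
Whether an element is worth adding depends on the fraction of the budget that it consumes. We turn this dependence into a dominance test. Let $\Sigma$ consist of the numbers $\frac12(1+\delta)^{-i}$ for $i=0,1,\dots$, up to and including the first one that is at most $\delta/n$. An \emph{item} is a pair $y=(e,\sigma)\in E_v\times\Sigma$. Its \emph{point} and its \emph{threshold} are
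\[
\pi(y)=c(e)/\sigma\qquad\text{and}\qquad \tau(y)=2v\sigma .
\]
Thus $\pi(y)\le B$ means that $e$ uses at most a $\sigma$-fraction of each budget. The value of a set of items is the value of the set of their elements.

\paragraph{Scans.}
A set $S$ of items is \emph{complete} if $f(S)\ge v$. To \emph{scan} a list of items from $S$, we consider its items in order and add $y$ to $S$ if $S$ is incomplete and $f(y\mid S)>\tau(y)$. This costs at most one evaluation per item. Whenever a scan produces a complete set, the set of its elements is added to the population $P$. If a scan ends with an incomplete set $S$, then submodularity gives
\begin{equation}
\label{eq:scan}
f(y\mid S)\le\tau(y)\qquad\text{for every scanned item }y.
\end{equation}

\paragraph{Windows.}
Let $N=\max\{16,n|\Sigma|\}=O(n\log n)$. We replace the $j$-th coordinate of each point, and in the analysis of each budget vector, by the number of items whose $j$-th coordinate is at most as large. This preserves all relations $\pi(y)\le B$ and moves everything into $\{0,\dots,N\}^3$. A \emph{window} $Q$ is a product of three integer intervals, with lowest corner $\lo(Q)$ and highest corner $\hi(Q)$. The length of a side is its number of integers. For an item with $\pi(y)\le\hi(Q)$, coordinate $j$ is \emph{open} in $Q$ if $\pi_j(y)>\lo_j(Q)$. We use the parameters
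\[
h=\Bigl\lceil\sqrt{\log N/\log\log N}\Bigr\rceil,\qquad
b=\text{the least power of two with }b^h>N,\qquad
\eps=1/\lceil 9h/\delta\rceil .
\]

The procedure $\mathrm{window}(Q,S,U)$ in Algorithm~\ref{alg:window} is responsible for the budget vectors in $Q$. It receives a parent $S$ that fits all of them and a set $U$ of items that remain to be considered. It first uses a coarse grid to locate the surface on which the target value becomes attainable, and covers this surface by thin windows. In each thin window, it disposes of the items with at most one open coordinate by sliding along the three axes (Algorithm~\ref{alg:slide}). Only items with at least two open coordinates are passed on to the recursion.

\begin{algorithm}[t]
Evaluate $\emptyset$ and all singletons, and let $P$ consist of these sets\;
\ForEach{integer power $v$ of $1+\delta$ with $E_v\ne\emptyset$}{
$\mathrm{window}(\{0,\dots,N\}^3,\emptyset,E_v\times\Sigma)$\;
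}
Return $P$\;
\caption{Nested Window Pareto Optimization (NW-PO)}\label{alg:main}
\end{algorithm}

\begin{algorithm}[t]
\lIf{$U=\emptyset$}{return}
Cut each side of $Q$, of length $\ell$, into $\min\{b,\ell\}$ intervals of length at most $\lceil\ell/b\rceil$\;
Call the products of these intervals cells, and index them by integer vectors $z$\;
\eIf{some side of $Q$ has length $1$}{
$\mathcal C\leftarrow$ the set of all cells\;
}{
\lForEach{cell $z$}{obtain $S_z$ by scanning $\{y\in U\mid\pi(y)\le\hi(z)\}$ from $S$}
$A\leftarrow\{z\mid S_{z'}\text{ is complete for some }z'\le z\}$\;
$\mathcal C\leftarrow$ the partition of $\{z\in A\mid z-(1,1,1)\notin A\}$ into boxes given by Lemma~\ref{lem:cover}\;
}
\ForEach{window $W\in\mathcal C$}{
$U_W\leftarrow\{y\in U\mid \pi(y)\le\hi(W)\text{ and at least two coordinates are open in }W\}$\;
Partition the other $y\in U$ with $\pi(y)\le\hi(W)$ into $L_1,L_2,L_3$ such that only coordinate $j$ can be open in $L_j$\;
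$\mathcal W\leftarrow\{(W,S)\}$\;
\lFor{$j=1,2,3$}{$\mathcal W\leftarrow\bigcup_{(W',S')\in\mathcal W}\mathrm{slide}(W',S',L_j,j)$}
\lForEach{$(W',S')\in\mathcal W$}{$\mathrm{window}(W',S',U_W)$}
}
\caption{$\mathrm{window}(Q,S,U)$}\label{alg:window}
\end{algorithm}

\begin{algorithm}[t]
Scan $L$ from $S$ in order of increasing $\pi_j$\;
For $t$ in the $j$-th side of $W$, let $S(t)$ be the set held after all items with $\pi_j\le t$\;
\For{$i=0,\dots,1/\eps-1$}{
\If{the interval $[t',t'']$ of all $t$ with $i\eps v\le f(S(t))<(i+1)\eps v$ is non-empty}{
Output the window $W$ with its $j$-th side replaced by $[t',t'']$, together with $S(t')$\;
}}
\caption{$\mathrm{slide}(W,S,L,j)$}\label{alg:slide}
\end{algorithm}

\section{Runtime Bounds for Nested Windows}
\label{sec:upper}

The bound of Neumann and Witt~\cite{NW23} for general costs concerns one budget and grows with its numerical value. The following bound covers all budget vectors at once and depends only on $n$.

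\begin{theorem}
\label{thm:three}
Let $d\le3$ and let $\delta\in(0,1)$ be constant. For every monotone submodular function and all non-negative linear costs, NW-PO computes a $(1/(2d+1)-\delta)$-approximate population with $n\cdot2^{O(\sqrt{\log n\log\log n})}$ evaluations. Every member of the population has been evaluated.
\end{theorem}

We start with the geometric fact that is special to three dimensions. An item with two open coordinates determines an axis-parallel line, and it is passed to a window only if the window meets that line. We therefore need to cover a monotone surface by thin boxes so that every line meets few of them. A subset $A$ of a grid is an \emph{up-set} if $z\in A$ and $z\le z'$ imply $z'\in A$ for all grid points $z'$.

\begin{lemma}
\label{lem:cover}
Let $b\ge2$ be a power of two, and let $A$ be an up-set of a three-dimensional grid with sides of length at most $b$. Then $Z=\{z\in A\mid z-(1,1,1)\notin A\}$ can be partitioned into boxes such that each box has a side of length $1$ and every axis-parallel line meets at most $4\log b+5$ boxes.
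\end{lemma}

\begin{proof}
Let $u_1,u_2,u_3$ be the unit vectors. Set $A_0=A$, and let $A_j$ be the set of grid points $z$ with $z-u_j\in A_{j-1}$. These sets are nested up-sets, and $Z=A_0\setminus A_3$ is the disjoint union of the sets $Z_j=A_{j-1}\setminus A_j$. A line in direction $j$ contains at most one point of $Z_j$, namely its least point in $A_{j-1}$. Any other axis-parallel line meets $Z_j$ in an interval, since $Z_j$ is a difference of up-sets.

Fix $j$ and a plane on which $z_j$ is constant. In this plane, all rows and columns of $Z_j$ are intervals. Split each row into its maximal dyadic subintervals, of which there are at most $2\log b$. For a dyadic interval $I$, the rows that contain $I$ form an interval of rows, because they are an intersection of columns. The rows that contain the dyadic parent of $I$ form a subinterval. Hence the rows in which $I$ is maximal form at most two intervals, and we obtain at most two rectangles over $I$.

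These rectangles partition the part of $Z_j$ in the plane. A row meets at most $2\log b$ of them. A column lies over $\log b+1$ dyadic intervals and meets at most $2\log b+2$ rectangles. Altogether, a line in direction $j$ meets at most one box from $Z_j$ and at most $2\log b+2$ boxes from each of the other two parts.
\end{proof}

The next lemma shows that, for every budget vector, a run either reaches the target or certifies that little more can be gained.

\begin{lemma}
\label{lem:window}
Let $Y$ be a set of at most $N$ items with points in $\R^3$. The call $\mathrm{window}(\{0,\dots,N\}^3,\emptyset,Y)$ makes at most $|Y|\cdot2^{O(\sqrt{\log N\log\log N})}$ evaluations. Afterwards, every $q\in\R^3$ satisfies at least one of the following.
\begin{enumerate}
\item[(a)] A complete set $S\subseteq Y$ has been added to $P$ that was built from $\emptyset$ by scans and has $\pi(y)\le q$ for all $y\in S$.
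\item[(b)] There is a set $T$ with $f(T)\le(1+\delta)v$ and $f(y\mid T)\le\tau(y)$ for all $y\in Y$ with $\pi(y)\le q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Depth of the recursion.} For a window with side lengths $\ell_1,\ell_2,\ell_3$, let $\Phi=\sum_j\lceil\log_b\ell_j\rceil$. Initially, $\Phi\le3h$. Consider a call with window $Q$ and some $W\in\mathcal C$ with $U_W\ne\emptyset$. Then $W$ has two sides of length at least $2$, so $\Phi(W)\ge2$.

We claim that $\Phi(W)\le\Phi(Q)-1$. If all sides of $Q$ have length at least $2$, this holds because $W$ is one cell wide in some direction. Otherwise $W$ is a single cell, and a side of $Q$ of length at least $2$ has been cut. The windows passed to the recursion are contained in $W$, and calls with $U=\emptyset$ return at once. Hence every call has depth at most $3h$.

\emph{Number of evaluations.} Apart from its recursive calls, $\mathrm{window}(Q,S,U)$ makes at most $b^3|U|$ evaluations for the cells. It treats at most $b^3$ windows $W$. Each call of slide outputs at most $1/\eps$ pairs, so each $L_j$ is scanned at most $\eps^{-2}$ times for a given $W$. This gives at most $2b^3\eps^{-2}|U|$ evaluations in total, and at most $\eps^{-3}$ recursive calls for each $W$.

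Suppose that coordinates $j$ and $k$ of an item $y$ are open in $W$. Then $\pi_j(y)$ and $\pi_k(y)$ lie in the corresponding sides of $W$. So $W$ meets the line of cells determined by these two values. There are three pairs $\{j,k\}$, and Lemma~\ref{lem:cover} shows that $y$ belongs to at most $3(4\log b+5)$ sets $U_W$. If $Q$ has a side of length $1$, that coordinate is never open, and $y$ belongs to at most one set $U_W$.

The total size of the sets $U$ therefore grows by a factor of at most $\Lambda=(12\log b+15)\eps^{-3}$ from one depth to the next. The number of evaluations is at most $4b^3\eps^{-2}\Lambda^{3h}|Y|$. Since $\log\Lambda=O(\log\log N)$, both $\log b$ and $h\log\Lambda$ are $O(\sqrt{\log N\log\log N})$.

\emph{Correctness.} Call $q$ \emph{settled} if (a) or (b) holds. We show that a call $\mathrm{window}(Q,S,U)$ at depth $i$ satisfies two invariants.
\begin{enumerate}
\item[(I1)] The set $S$ is incomplete and was built from $\emptyset$ by scans, and $\pi(y)\le\lo(Q)$ for all $y\in S$.
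\item[(I2)] There is a set $D$ with $f(D\mid S)\le3i\eps v$ such that $f(y\mid S\cup D)\le\tau(y)$ for all $y\in Y\setminus U$ with $\pi(y)\le\hi(Q)$.
\end{enumerate}
We also show that every $q\in Q$ is settled or lies in the window of a recursive call. The lemma then follows by induction. The invariants hold for the first call with $D=\emptyset$. Note that $3i\eps\le9h\eps\le\delta$ at every depth.

If $U=\emptyset$, then $T=S\cup D$ gives (b) for all $q\in Q$. Otherwise, suppose first that $q$ lies in a cell $z$ that is not covered by $\mathcal C$. There are two cases.
\begin{itemize}
\item If $z\notin A$, then $S_z$ is incomplete. The set $T=S_z\cup D$ has value at most $f(S_z)+f(D\mid S)\le(1+\delta)v$. It satisfies (b), by \eqref{eq:scan} for the items in $U$ and by (I2) for the others.
\item If $z-(1,1,1)\in A$, then $S_{z'}$ is complete for some $z'\le z-(1,1,1)$. All its items satisfy $\pi(y)\le\hi(z')\le q$, which gives (a).
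\end{itemize}

Now let $q\in W\in\mathcal C$. We follow $q$ through the three slides. Consider $\mathrm{slide}(W',S',L_j,j)$, where $q\in W'\subseteq W$ and the pair $(W',S')$ satisfies (I1). An item $y\in L_j$ has $\pi_k(y)\le\lo_k(W')$ for both $k\ne j$. Hence all items of $S(q_j)$ satisfy $\pi(y)\le q$. If $S(q_j)$ is complete, then (a) holds.

Otherwise, $q_j$ lies in one of the intervals $[t',t'']$, and $q$ lies in the corresponding output window $W''$. The pair $(W'',S(t'))$ again satisfies (I1). We replace $D$ by $D\cup S(t'')$. Since $S'\subseteq S(t')\subseteq S(t'')$,
\[
f\bigl(D\cup S(t'')\mid S(t')\bigr)
= f(S(t''))-f(S(t'))+f(D\mid S(t''))
\le\eps v+f(D\mid S').
\]
By \eqref{eq:scan}, every $y\in L_j$ with $\pi(y)\le\hi(W'')$ has $f(y\mid S(t''))\le\tau(y)$. The union of the parent and $D$ now contains $S(t'')$. This union only grows, so all earlier inequalities of this form remain valid.

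After the three slides, the bound on $D$ has grown by at most $3\eps v$. Every item outside $U_W$ whose point is at most the highest corner of the final window is either outside $U$ or in one of $L_1,L_2,L_3$. Thus (I2) holds for the recursive call.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Each element belongs to $O(\log n)$ sets $E_v$, and $|\Sigma|=O(\log n)$. So all runs together have $O(n\log^2n)$ items, and Lemma~\ref{lem:window} gives the runtime.

Fix $B$ with $\OPT(B)>0$ and an optimal set $O$. For $e\in O$, let $\nu(e)$ be the least $\sigma\ge0$ with $c(e)\le\sigma B$. Then $\nu(e)\le\sum_{j:B_j>0}c_j(e)/B_j$, and therefore $\sum_{e\in O}\nu(e)\le d$. Let $v$ be the largest power of $1+\delta$ with
\begin{equation}
\label{eq:v}
(1+2\delta)(2d+1)\,v<\OPT(B).
\end{equation}
We show that $P$ contains a feasible set of value at least $v$. This suffices because
\[
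v\ge\frac{\OPT(B)}{(1+\delta)(1+2\delta)(2d+1)}\ge\frac{1-3\delta}{2d+1}\,\OPT(B)\ge\Bigl(\frac1{2d+1}-\delta\Bigr)\OPT(B).
\]

If some $e\in O$ has $f(e)\ge v$, this singleton will do. So assume that $f(e)<v$ for all $e\in O$, and apply Lemma~\ref{lem:window} with $q=B$. If $E_v=\emptyset$, then (b) holds with $T=\emptyset$.

In case (a), let $(e_1,\sigma_1),\dots,(e_k,\sigma_k)$ be the items of $S$ in the order of insertion. The $i$-th item increased the value by more than $2v\sigma_i$, and the value was below $v$ before the last insertion. Hence $\sigma_1+\dots+\sigma_{k-1}<1/2$. As $\sigma_k\le1/2$ and $c(e_i)\le\sigma_iB$ for all $i$, the set is feasible. Its value is at least $v$.

In case (b), we claim that every $e\in O$ satisfies
\[
f(e\mid T)\le2v\bigl((1+\delta)\nu(e)+\delta/n\bigr).
\]
This is clear if $f(e)\le\delta v/n$. It is also clear if $\nu(e)>1/2$, since $f(e)<v$. In the remaining case, $e\in E_v$ and some $\sigma\in\Sigma$ satisfies $\nu(e)\le\sigma\le(1+\delta)\nu(e)+\delta/n$. The item $(e,\sigma)$ has its point below $B$, so the claim follows from (b). Now \eqref{eq:sub} yields
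\begin{equation}
\label{eq:final}
f(O)\le f(T)+2d(1+\delta)v+2\delta v\le(1+2\delta)(2d+1)v,
\end{equation}
which contradicts \eqref{eq:v}.
\end{proof}

\subsection{More Cost Functions}

Further cost functions can be handled by the classical decomposition of a range into a constant number of blocks~\cite{BM80}. This trades approximation quality for runtime. We will see in Section~\ref{sec:lower} that some such trade-off is unavoidable.

\begin{theorem}
\label{thm:more}
Let $d\ge4$, an integer $H\ge1$ and $\delta\in(0,1)$ be constants. For every monotone submodular function and all non-negative linear costs, a $(1/(H^{d-3}+2d)-\delta)$-approximate population of evaluated sets can be computed deterministically with $n^{1+(d-3)/H+o(1)}$ evaluations.
\end{theorem}

\begin{proof}
Define targets and items as before, now with points in $\R^d$, and fix a target $v$. For each $j\ge4$, sort the items by $\pi_j$ and number their positions from $0$. Let $w=\lfloor N^{1/H}\rfloor+1$. A \emph{block} is an interval of positions of the form $[rw^{i+1},rw^{i+1}+r'w^i)$ with integers $0\le i<H$, $r\ge0$ and $0\le r'<w$. Each position lies in fewer than $Hw$ blocks. Writing $t\le N$ in base $w$ shows that $[0,t)$ is a union of $H$ possibly empty blocks.

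A \emph{group} consists of the items that lie in a prescribed block for each $j\ge4$. We call the procedure window on every non-empty group, using only the first three coordinates. Each item is in at most $(Hw)^{d-3}$ groups, so Lemma~\ref{lem:window} gives the runtime.

For a budget vector $B$, the items with $\pi_j(y)\le B_j$ for all $j\ge4$ form a union of $H^{d-3}$ groups. If (a) holds for one of these groups and $q=(B_1,B_2,B_3)$, we obtain a feasible set of value at least $v$ as before. Otherwise, let $T$ be the union of the sets given by (b). Then $f(T)\le H^{d-3}(1+\delta)v$, and $f(y\mid T)\le\tau(y)$ whenever $\pi(y)\le B$. The proof of Theorem~\ref{thm:three} now applies with $H^{d-3}+2d$ in place of $2d+1$ in \eqref{eq:v} and \eqref{eq:final}.
\end{proof}

\section{Lower Bounds for Four or More Cost Functions}
\label{sec:lower}

Two cost functions can express that a number lies in an interval. Four can therefore express that a point lies in a rectangle. We use this to create many budget vectors whose feasible elements hardly overlap.

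\begin{definition}
An $(s,\ell,\kappa)$-system of order $m$ consists of $\ell m$ boxes and $K$ points in $\{0,\dots,m-1\}^s$. Each of the points lies in exactly $\ell$ boxes, and any two of them lie in at most $\kappa$ common boxes.
\end{definition}

\begin{lemma}
\label{lem:system}
For all constant integers $t\ge1$ and $0\le\kappa<s$, and all sufficiently large $n$, the following systems exist with an order $m$ satisfying $(\ell+1)m\le n$:
\begin{enumerate}
\item[(i)] a $(2,t+1,1)$-system with $K=\Omega(n^{1+1/t})$;
\item[(ii)] an $(s,s,\kappa)$-system with $K=\Omega(n^{\kappa+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $p$ be the largest prime with $(t+2)p^t\le n$, and let $m=p^t$. By Bertrand's postulate, $p=\Theta(n^{1/t})$. Write both coordinates with $t$ digits in base $p$. For each $j\in\{0,\dots,t\}$, take the $p^t$ rectangles obtained by prescribing the $j$ leading digits of the first coordinate and the $t-j$ leading digits of the second. Each point lies in exactly one rectangle for each $j$.

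For each of the $p^{t+1}$ polynomials $\varphi$ over $\mathbb F_p$ of degree at most $t$, take the point whose coordinates have the digits $\varphi(1),\dots,\varphi(t)$ and $\varphi(t+1),\dots,\varphi(2t)$. If the points of two polynomials share rectangles for $j<j'$, the polynomials agree in $j'+(t-j)\ge t+1$ places and are equal.

For (ii), let $m=p$ be the largest prime with $(s+1)p\le n$. The boxes are the $sp$ sets on which one coordinate is prescribed. The points are $(\varphi(1),\dots,\varphi(s))$ for the polynomials $\varphi$ of degree at most $\kappa$. Two of these points agree in at most $\kappa$ coordinates.
\end{proof}

Given a system with $2s\le d$ and a constant $\gamma\ge1$, we define an instance as follows. Fix an integer constant $M>\gamma\ell$. Each box $\prod_i[l_i,r_i]$ becomes an element $e$, and each point $z$ of the system gives a budget vector $B^z$. For $1\le i\le s$, we set
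\[
c_{2i-1}(e)=M^{l_i},\quad c_{2i}(e)=M^{m-r_i},\qquad
B^z_{2i-1}=\ell M^{z_i},\quad B^z_{2i}=\ell M^{m-z_i}.
\]
In the remaining coordinates, all costs are $1$ and all budgets are $n$. We pad the ground set to $n$ elements with dummies that have first cost $M^{m+1}$ and all other costs $1$. All costs are positive integers of $O(n)$ bits.

Let $R_z$ be the set of the $\ell$ boxes that contain $z$. Each of them uses at most a $1/\ell$-fraction of the first $2s$ budgets, so $R_z$ is feasible for $B^z$. Every other box, and every dummy, exceeds some entry of $B^z$ by a factor greater than $\gamma$. Hence
\begin{equation}
\label{eq:feasible}
c(S)\le\gamma B^z\iff S\subseteq R_z\iff c(S)\le B^z .
\end{equation}

Our first bound applies to every algorithm that evaluates the members of its population, including GSEMO with any selection rule.

\begin{theorem}
\label{thm:size}
Let $d\ge4$, $0<\alpha\le1$ and $\gamma\ge1$ be constants. For all sufficiently large $n$, there are positive integer costs of $O(n)$ bits such that every $\alpha$-approximate population for $f(S)=|S|$ has
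\[
\Omega\bigl(n^{\max\{1+\alpha,\ \alpha\lfloor d/2\rfloor\}}\bigr)
\]
members. This remains true if members may exceed the budgets by the factor $\gamma$.
\end{theorem}

\begin{proof}
Use a system with $\alpha\ell>\kappa$. By \eqref{eq:feasible}, the population contains, for each point $z$, a subset of $R_z$ with at least $\alpha\ell>\kappa$ elements. No such set is contained in $R_{z'}$ for another point $z'$. So the population has at least $K$ members. Apply this to system (i) with $t=\lfloor1/\alpha\rfloor$, and to system (ii) with $s=\lfloor d/2\rfloor$ and $\kappa=\lceil\alpha s\rceil-1$.
\end{proof}

The instance above needs no evaluations at all if the front may be described implicitly. To rule out such descriptions in general, we hide one independent bit behind each budget vector.

\begin{theorem}
\label{thm:blackbox}
Let $d\ge4$ and $0<\alpha\le1$ be constants, and let $\eta=\alpha^6/1536$. For all sufficiently large $n$, there are positive integer costs of $O(n)$ bits for which every $\alpha$-approximate all-budget algorithm for monotone submodular functions has
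\[
t_{\max}=\Omega\bigl(n^{\max\{1+\eta,\ \eta d\}}\bigr).
\]
\end{theorem}

The functions that store the bits are a variant of the construction in~\cite{BH18}.

\begin{lemma}
\label{lem:hide}
Let $a\ge2$ and $\kappa\ge1$ be integers, $\beta=12a^4\kappa$ and $\ell=a^2\beta$. Let $R_1,\dots,R_K$ be sets of size $\ell$ whose pairwise intersections have size at most $\kappa$. For every $J\subseteq\{1,\dots,K\}$, there is a monotone submodular function $g_J$ with values in $\{0,\dots,\ell\}$ such that $g_J(\emptyset)=0$, $g_J(R_i)\le\beta$ for $i\in J$, and $g_J(R_i)=\ell$ for $i\notin J$.
\end{lemma}

\begin{proof}
The function
\[
G(T)=|T|-\sum_{i\in J}\max\{0,|T\cap R_i|-\beta\}
\]
is submodular, because each subtracted term is a convex function of $|T\cap R_i|$. Let $\zeta=3a^2\ell$, and consider a set $T$ with $|T|\le2\zeta=6a^4\beta$. Call $i\in J$ \emph{heavy} if $|T\cap R_i|>\beta$, and let $u$ be the number of heavy indices. For every index set $I$, inclusion--exclusion gives
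\begin{equation}
\label{eq:ie}
|T|\ge\sum_{i\in I}|T\cap R_i|-\kappa\binom{|I|}{2}.
\end{equation}
If $I$ consisted of $12a^4$ heavy indices, this would give $|T|>12a^4\beta/2=2\zeta$. Hence $u<12a^4$, and so $\kappa(u+1)\le\beta$.

Applying \eqref{eq:ie} to all heavy indices yields $G(T)\ge u\beta-\kappa\binom u2\ge u\beta/2$. We also have $G(T)\ge|T|-u\ell$. Together these give $|T|\le(1+2a^2)G(T)$, and thus
\begin{equation}
\label{eq:large}
G(T)\ge|T|/(3a^2)\qquad\text{whenever }|T|\le2\zeta .
\end{equation}

Define
\[
g_J(S)=\min\bigl(\{\ell\}\cup\{G(T)\mid T\supseteq S,\ |T|\le\zeta\}\bigr).
\]
This function is monotone and integer-valued. By \eqref{eq:large}, it is non-negative and vanishes on $\emptyset$.

To check submodularity, take two sets $S$ and $S'$. If one of them has value $\ell$, the inequality follows from monotonicity. Otherwise, let $T$ and $T'$ attain the two minima. Then $G(T\cap T')\ge g_J(S\cap S')$. Also $G(T\cup T')\ge g_J(S\cup S')$. This holds by definition if $|T\cup T'|\le\zeta$, and otherwise \eqref{eq:large} gives $G(T\cup T')>\ell$. The submodularity of $G$ now implies that of $g_J$.

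For $i\in J$, we have $g_J(R_i)\le G(R_i)\le\beta$. For $i\notin J$, let $T\supseteq R_i$ with $|T|\le\zeta$. Applying \eqref{eq:ie} to the heavy indices together with $i$ gives $G(T)\ge\ell+u\beta-\kappa\binom{u+1}2\ge\ell$. Hence $g_J(R_i)=\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Let $a=\lfloor1/\alpha\rfloor+1$, so that $1/\alpha<a\le2/\alpha$. Take a system with $\kappa\ge1$, $\ell=12a^6\kappa$ and $2s\le d$, and build its instance with $\gamma=1$. We replace $m$ of the dummies by \emph{blockers}, one for each $k\in\{0,\dots,m-1\}$. Blocker $k$ has first cost $\ell M^k$, second cost $\ell M^{m-k}$ and all other costs $1$. It is feasible for $B^z$ only if $k=z_1$, and then it exhausts the first budget. So the sets feasible for $B^z$ are the subsets of $R_z$ and the singleton consisting of blocker $z_1$.

Let $J$ be a uniformly random subset of the $K$ points, and let $\beta=\ell/a^2$. Define $f(S)$ as the value under $g_J$ of the boxes in $S$, plus $a\beta$ if $S$ contains a blocker. This function is monotone and submodular, with values in $\{0,\dots,2\ell\}$. The costs do not depend on $J$.

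If $z\in J$, the blocker has value $a\beta$, while subsets of $R_z$ have value at most $\beta<\alpha a\beta$. If $z\notin J$, then $R_z$ has value $a^2\beta$, while the blocker has value $a\beta<\alpha a^2\beta$. A feasible $\alpha$-approximation for $B^z$ therefore contains a blocker if and only if $z\in J$.

Consequently, each of the $K$ independent bits describing $J$ can be recovered with probability at least $2/3$ from the algorithm's random choices and the answers to its evaluations. By Fano's inequality, the conditional entropy of each bit is at most the binary entropy of $1/3$, which is less than $0.92$. So, given the random choices, the answers carry at least $0.08K$ bits of information about $J$. Each answer has at most $2\ell+1$ possible values, whence
\[
t_{\max}\ge 0.08K/\log(2\ell+1)=\Omega(K).
\]

System (i) with $t=12a^6-1$ gives $K=\Omega(n^{1+\eta})$. If $\kappa=\lfloor d/(24a^6)\rfloor$ is at least $1$, system (ii) with $s=12a^6\kappa$ gives $K=\Omega(n^{\kappa+1})$, where $\kappa+1>\eta d$. If this $\kappa$ is $0$, then $\eta d<1$ and the first bound suffices.
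\end{proof}

\begin{corollary}
Consider monotone submodular functions with a constant number $d$ of arbitrary non-negative linear cost functions.
\begin{enumerate}
\item[(i)] There is an all-budget algorithm with a positive constant ratio and $n^{1+o(1)}$ evaluations if and only if $d\le3$.
\item[(ii)] For $d=4$ and constant $\alpha<1/9$, the worst-case number of evaluations needed to compute an $\alpha$-approximate population of evaluated sets is $\Omega(n^{1+\alpha})$ and at most $n^{1+\alpha/(1-9\alpha)+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{thm:three} and~\ref{thm:blackbox}. The lower bound in (ii) is Theorem~\ref{thm:size}. For the upper bound, use Theorem~\ref{thm:more} with $H=\lceil1/\alpha\rceil-9$ and a sufficiently small $\delta$. Then $1/(H+8)>\alpha$ and $1/H\le\alpha/(1-9\alpha)$.
\end{proof}

\section{Conclusions}

For up to three linear cost functions, nested windows approximate the whole Pareto front of a monotone submodular function within a constant factor in almost linear time, however large the exact front and the range of the costs may be. From four cost functions on, costs of $O(n)$ bits force a polynomial overhead for every constant ratio and every black-box algorithm in the sense of Definition~\ref{def:bb}.

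We have not determined the best ratio attainable in almost linear time for $d=2$ and $d=3$, and our ratios are well below $1-1/e$. It is also open whether the factor $n^{o(1)}$ can be made polylogarithmic, and whether $\alpha^6$ can be replaced by $\alpha$ in the bound for implicit representations. Finally, NW-PO chooses its mutations deterministically. It would be interesting to obtain the same guarantee with standard bit mutation and nested windows as the selection rule.

\end{document}
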